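# Random-Precision Coding: The Exact Limits of Feature Map Compression in Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In split learning, a server computes gradients from compressed feature maps, and its nonlinearity turns compression error into gradient bias. We determine exactly which combinations of bit rate, reconstruction error and mini-batch gradient error are achievable when the batch is large and the feature dimension is much larger. Every code, including biased codes and codes that process the batch jointly, is matched by a Gaussian channel whose noise variance is drawn at random for each feature map. For Barron-type server gradients, the unique optimal law of this variance is exponential. The resulting code gives unbiased gradients and costs at most $\gamma/(2\ln2)\approx0.42$ bits per activation more than a Gaussian channel serving a linear model, where $\gamma$ is Euler's constant. In contrast, no decoder can obtain gradient error of the order of the sampling noise from a fixed-length per-sample code, or from a code of minimal reconstruction error.

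## 1 Introduction

Split learning (SL) [2] places the first layers of a neural network on a client and the remaining layers on a server. In each iteration the client uploads the feature maps of a mini-batch. This upload is a major cost of training, so the feature maps are compressed.

Zhou et al. [1] explained why this is harder than compressing gradients. First, unbiased compression of a feature map generally produces a biased gradient. Second, their general convergence bound has an error floor governed by the reconstruction error, which they reduce with mask-encoded sparsification (MS). Third, they argue that error feedback is unavailable because different samples have unrelated feature maps.

These observations concern particular compressors and a server that evaluates its gradient at the decoded point. They leave the underlying questions open. How many bits per activation does an accurate gradient require? Is reconstruction error the right quantity to minimize? Can any form of coding across samples help?

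We answer all three by characterizing everything that a code can achieve. The optimum is attained by *random-precision coding* (RP), which sends each feature map at an independently drawn precision.

The main contributions are as follows:

- We determine the region of achievable rates, reconstruction errors and gradient errors, at all frequencies of the server's nonlinearity simultaneously (Theorem 1). The converse assumes neither unbiasedness nor any structure of the code. It shows that coding across samples gives no gain.
- We obtain the optimal rate in closed form (Theorem 3). We also prove that fixed-length per-sample codes and codes of minimal reconstruction error fail at every finite rate (Theorem 2).
- We show that RP trains without an error floor, without per-sample memory, and at a bit rate independent of the number of iterations (Theorem 7). For unbiased estimation at high precision, its surcharge of $\gamma/(2\ln2)$ bits per activation is necessary in every dimension, up to $0.4$ bits per feature map (Theorem 6).

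## 2 Related Work

### 2.1 Split Learning

Castiglia et al. [3] recover the $T^{-1/2}$ convergence rate by letting the precision grow with the number of iterations $T$. AQ-SGD [4] and EF-VFL [5] keep compression state for each training sample. Clapping [6] reuses samples instead. It obtains $T^{-1/3}$ when every message is compressed, and $T^{-1/2}$ when fresh samples are sent uncompressed. Recent studies again identify nonlinear operators [7] and the failure of error feedback [8] as the obstacles. These works analyze specific schemes and do not determine the best possible one.

### 2.2 Communication Compression

**Biased Compression Techniques.** Sparsification, deterministic quantization and MS aim at a small reconstruction error. Kipnis and Reeves [9] show that one asymptotically optimal quantizer, the random spherical code, behaves like a Gaussian channel of fixed variance. Our comparison with Gaussian channels covers every code and requires a random variance. Gopalan et al. [10] study the communication needed to estimate expectations of two-party functions, with bounds on its order of growth.

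**Unbiased Compression Techniques.** Randomizing precision to remove bias is the idea behind randomized multilevel estimators [11], which have been applied to gradient compression [12]. The correction $f-b^2f''$ for Laplace noise is known; see [13]. Our decoder weights observations as in heteroscedastic deconvolution [14]. Our main contribution is the proof that a scheme of this kind is exactly optimal among all codes. That proof uses pinning [15, 16, 17], the Gaussian behavior of random projections [18, 19], and the wide priors of local asymptotic minimax theory.

## 3 Feature Map Compression

This section defines the problem, states the achievable region, and derives the optimal rate.

### 3.1 Problem Formulation

The client holds feature maps $z_1,\dots,z_n$ in the ball $\mathcal B=\{z\in\mathbb R^d:\|z\|^2\le d\}$. Client and server share a random variable $U$ that is independent of the inputs. The client sends a binary string $M=\mathrm{Enc}(z_1,\dots,z_n,U)$ from a set that is prefix-free given $U$.

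The server holds a *gradient map* $h:\mathbb R^d\to\mathbb R^p$, which the encoder does not know. From $(M,U,h)$ it computes an estimate $\hat S(h)$ of
$$S(h)=\sum_{j=1}^n h(z_j).$$
It also computes reconstructions $\hat z_j$ from $(M,U)$. All these maps are arbitrary measurable functions.

We measure gradient error on the Fourier features $e_\xi(z)=e^{\mathrm i\xi\cdot z}$, identifying $\mathbb C$ with $\mathbb R^2$. With suprema over all batches in $\mathcal B^n$, define
$$R_d=\sup\frac{\mathbb E|M|}{nd},\qquad D_d=\sup\frac{\sum_j\mathbb E\|\hat z_j-z_j\|^2}{nd},$$
$$V_d(t)=\sup\ \sup_{\|\xi\|\le t}\frac1n\,\mathbb E|\hat S(e_\xi)-S(e_\xi)|^2 .$$
For the loss $\frac12|\theta-e_\xi(z)|^2$, the empirical gradient at $\hat\theta$ is $\hat\theta-S(e_\xi)/n$. A lower bound on $V_d$ therefore applies to every training algorithm that the server could run on the message.

Fix any sequence of batch sizes with
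$$n\to\infty,\qquad n/d\to0 .$$
This reflects the typical sizes of batches and convolutional feature maps. Let $R<\infty$, $D\in[0,1]$ and $V:(0,\infty)\to[0,\infty]$. The triple $(R,D,V)$ is *achievable* if some sequence of codes has $\limsup R_d\le R$, $\limsup D_d\le D$ and $\limsup V_d(t)\le V(t)$ for every $t>0$.

To pass from single features to networks, let $\mathcal F_H$ consist of the maps
$$h(z)=c+O\big(\xi\mapsto e_\xi(z)-1\big),$$
where $\mu$ is a measure with $\int\|\xi\|^2d\mu\le H^2$ and $O:L^2(\mu;\mathbb C)\to\mathbb R^p$ is a real-linear contraction. These maps satisfy $\|\nabla h\|_F\le H$, the Hessian bound used in [1].

The class contains $e_\xi$ for $\|\xi\|\le H$. It also contains every map whose Fourier transform $\tilde h$ satisfies Barron's condition $\int\|\xi\|\,\|\tilde h(\xi)\|\,d\xi\le H$ [20]. To see this, take $d\mu=H\|\tilde h\|\,\|\xi\|^{-1}d\xi$ and $O\varphi=\operatorname{Re}\int\varphi\tilde h$, and apply Cauchy–Schwarz.

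A sequence of codes has *noise level* $v$ if
$$\limsup\ \sup_{z_1,\dots,z_n}\ \sup_{h\in\mathcal F_1}\frac1n\mathbb E\|\hat S(h)-S(h)\|^2\le v .$$
By scaling, the averaged gradient then has mean squared error at most $(v+o(1))H^2/n$ on $\mathcal F_H$. This is the order of the sampling noise. In particular, such codes achieve $V(t)=vt^2$.

### 3.2 Gradient Analysis

**Theorem 1 (The Achievable Region).** *The triple $(R,D,V)$ is achievable if and only if there is a random variable $\tau\in(0,\infty]$ such that*
$$\frac12\mathbb E\log_2\Big(1+\frac1\tau\Big)\le R,\qquad \mathbb E\frac{\tau}{1+\tau}\le D,\qquad \mathbb E e^{-t^2\tau}\ge\frac1{1+V(t)}\quad\text{for all }t>0. \tag{1}$$
*Every achievable triple is achieved by a code that treats each feature map separately and estimates every $e_\xi$ without bias.*

*Proof.* Achievability is Lemma 4. If $\tau=\infty$ almost surely, then $D=1$ and $V\equiv\infty$, and we apply that lemma with $\mathbb P(\tau=1)=1/d$ and $\tau=\infty$ otherwise. The converse is proved in Appendix A. ∎

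The first two constraints give Shannon's bound $D\ge4^{-R}$. The third shows that gradient accuracy depends on the lower tail of $\tau$. The two conventional designs below remove this tail.

**Theorem 2 (Limits of Conventional Codes).** *Suppose a sequence of codes achieves $(R,D,V)$ with $R>0$, and one of the following holds:*

1. *each feature map is encoded separately into one of at most $2^{Rd}$ messages;*
2. *the reconstruction error is minimal, that is, $D=4^{-R}$.*

*Then, whatever the decoder,*
$$V(t)\ge\exp\Big(\frac{t^2}{4^R-1}\Big)-1\qquad\text{for all }t>0 .$$
*In particular, the codes have no finite noise level.*

*Proof.* It suffices to show that (1) holds with some $\tau\ge1/(4^R-1)$. In case 1 this is Step 5 of Appendix A. In case 2, put $s=\tau/(1+\tau)$. Then
$$\ln D\ge\ln\mathbb Es\ge\mathbb E\ln s\ge-R\ln4=\ln D .$$
Equality in Jensen's inequality forces $s=4^{-R}$ almost surely. ∎

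Case 1 includes Top-$k$ sparsification, fixed-width quantization and MS when they are applied to each feature map.

### 3.3 Rate Analysis

**Theorem 3 (The Optimal Rate).** *The least rate at which noise level $v>0$ is achievable is*
$$R^*(v)=\frac1{2\ln2}\int_0^\infty\frac{1-e^{-\lambda}}{\lambda(1+v\lambda)}\,d\lambda=\frac12\mathbb E\log_2\Big(1+\frac1{\tau^*}\Big),$$
*where $\tau^*$ is exponential with mean $v$. Moreover,*
$$0<R^*(v)-\frac12\log_2\Big(1+\frac1v\Big)<\frac{\gamma}{2\ln2}, \tag{2}$$
*and the upper bound is approached as $v\to0$. Every sequence of codes with rate $R^*(v)$ and noise level $v$ has $D\ge\mathbb E\frac{\tau^*}{1+\tau^*}$. As $v\to0$, this is $(e^\gamma+o(1))$ times the least reconstruction error at that rate.*

*Proof.* Frullani's integral gives
$$\ln(1+1/\tau)=\int_0^\infty e^{-\lambda\tau}\,\frac{1-e^{-\lambda}}\lambda\,d\lambda .$$
At noise level $v$, Theorem 1 gives $\mathbb Ee^{-\lambda\tau}\ge(1+v\lambda)^{-1}=\mathbb Ee^{-\lambda\tau^*}$. Integrating yields $R\ge R^*(v)$. Equality forces the two Laplace transforms to agree, so $\tau$ is exponential and the bound on $D$ follows. Lemma 4 and Theorem 5(a) show that $R^*(v)$ is attained.

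The lower bound in (2) is Jensen's inequality. Since $\mathbb E\ln\tau^*=\ln v-\gamma$, the difference in (2) equals
$$\frac{\gamma+\mathbb E\ln(1+\tau^*)-\ln(1+v)}{2\ln2}.$$
Concavity of the logarithm gives the upper bound, and the limit follows. Finally, as $v\to0$ we have $4^{-R^*(v)}\sim ve^{-\gamma}$ and $\mathbb E\frac{\tau^*}{1+\tau^*}\sim v$. ∎

The reference value in (2) is the rate of a Gaussian channel of fixed variance $v$. That channel gives variance $v\|\nabla h\|_F^2$ when $h$ is linear. Table 1 evaluates both formulas.

*Table 1: Bits per activation at noise level $v$.*

| $v$ | 10 | 1 | 0.1 | 0.01 |
|---|---|---|---|---|
| $\frac12\log_2(1+1/v)$ | 0.07 | 0.50 | 1.73 | 3.33 |
| $R^*(v)$ | 0.21 | 0.85 | 2.14 | 3.75 |

**Remark 1.** These theorems answer the questions of the introduction. The required rate is $R^*(v)$. Minimal reconstruction error conflicts with gradient accuracy: at high rate, a gradient-optimal code must have about $1.78$ times the minimal reconstruction error. Error feedback within a batch is a form of joint coding, so it cannot enlarge the region.

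## 4 Random-Precision Coding

This section presents the code, analyzes its error, and derives a convergence guarantee.

### 4.1 Algorithm Details

We use the Poisson functional representation of Li and El Gamal [21, proof of Theorem 1]. Let $Q$ be a law known to both parties, and let $P\ll Q$ be known to the client. With shared randomness, the client can select a positive integer $\kappa$ from which the server obtains an exact sample of $P$, and
$$\mathbb E\log_2\kappa\le b+2,\qquad b=\mathrm{KL}(P\|Q)\text{ in bits}.$$
By Jensen's inequality, the Elias delta code for $\kappa$ has expected length at most
$$b+2\log_2(b+3)+3. \tag{3}$$

Let $G$ denote a standard Gaussian vector and $\Delta$ the Laplacian. Write $P_\tau h(y)=\mathbb Eh(y+\sqrt\tau G)$.

> **Algorithm 1: Encoding Stage of RP**
>
> **Input:** feature map $z$. **Parameter:** a law for $\tau$ with $\mathbb P(\tau<\infty)>0$.
> 1. Draw a fresh $\tau$ from the shared randomness. If $\tau=\infty$, send nothing.
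> 2. Otherwise send the index $\kappa$ for $P=\mathcal N(z,\tau I)$ and $Q=\mathcal N(0,(1+\tau)I)$.

> **Algorithm 2: Decoding Stage of RP**
>
> 1. Recover $\tau$ and the sample $Y\sim\mathcal N(z,\tau I)$. Set $\hat z=Y/(1+\tau)$.
> 2. With $\Lambda(\lambda)=\mathbb Ee^{-\lambda\tau}$, estimate $e_\xi(z)$ by $\hat e_\xi=e^{-\tau\|\xi\|^2/2}e_\xi(Y)/\Lambda(\|\xi\|^2)$. If $\tau=\infty$, set $\hat z=0$ and $\hat e_\xi=0$ for $\xi\ne0$. Always set $\hat e_0=1$.
> 3. If $\tau$ is exponential with mean $v$, estimate a general $h(z)$ by
> $$\hat h=(1-v\Delta)P_\tau h\,(Y).$$

For the exponential law, steps 2 and 3 agree on $h=e_\xi$. The server sums the estimates over the batch.

### 4.2 Error Analysis

**Lemma 4 (Achievability).** *If the law of $\tau$ satisfies (1), then for all $n$ and $d$, RP has*
$$R_d\le R+\frac{2\log_2(dR+3)+3}d,\qquad D_d\le D,\qquad V_d\le V .$$

*Proof.* For $z\in\mathcal B$, the divergence in Algorithm 1 is at most $\frac d2\log_2(1+1/\tau)$. Averaging the concave bound (3) over $\tau$ gives the rate. Given $\tau$,
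$$\mathbb E\|\hat z-z\|^2=\frac{\tau^2\|z\|^2+\tau d}{(1+\tau)^2}\le\frac{d\tau}{1+\tau}.$$
Since $\mathbb E[e_\xi(Y)\mid\tau]=e^{-\tau\|\xi\|^2/2}e_\xi(z)$, we have
$$\mathbb E\hat e_\xi=e_\xi(z),\qquad \mathbb E|\hat e_\xi-e_\xi(z)|^2=\frac1{\Lambda(\|\xi\|^2)}-1 . \tag{4}$$
The variance increases with $\|\xi\|$, and the errors of different feature maps are independent. ∎

From now on $\tau$ is exponential with mean $v$, so the variance in (4) equals $v\|\xi\|^2$.

**Theorem 5 (Unbiased Gradients).** *Fix $z\in\mathcal B$.*

*(a) If $h\in\mathcal F_H$, then $\mathbb E\hat h=h(z)$ and $\mathbb E\|\hat h-h(z)\|^2\le vH^2$.*

*(b) If $h$ is any $C^2$ map with bounded first and second derivatives, then $\mathbb E\hat h=h(z)$ and*
$$\mathbb E\|\hat h-h(z)\|^2=v\,\mathbb E\|\nabla P_\tau h(Y)\|_F^2+v^2\,\mathbb E\|\Delta P_\tau h(Y)\|^2 . \tag{5}$$
*This is at most $vH^2+v^2H_2^2$ when $\|\nabla h\|_F\le H$ and $\|\Delta h\|\le H_2$.*

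*Proof.* (a) Smoothing and differentiation commute with $O$, so $\hat h-h(z)=O(\xi\mapsto\hat e_\xi-e_\xi(z))$. Integrate (4) against $\mu$.

(b) Integration by parts against the exponential density gives
$$\mathbb E[\Phi(\tau)-v\Phi'(\tau)]=\Phi(0)$$
for the functions $\Phi$ below, which have polynomially bounded derivatives. First take $\Phi(\tau)=P_{2\tau}h(z)$. Then $\Phi'=\Delta P_{2\tau}h(z)$, and the identity reads $\mathbb E\hat h=h(z)$.

Next put $f=P_\tau h$ and take $\Phi(\tau)=P_\tau(\|f\|^2)(z)$. The heat equation gives
$$\Phi'(\tau)=P_\tau\big(\|\nabla f\|_F^2+2\langle f,\Delta f\rangle\big)(z).$$
Expanding $\|f-v\Delta f\|^2$, we obtain
$$\mathbb E\|\hat h\|^2=\mathbb E[\Phi-v\Phi']+v\,\mathbb E\|\nabla f(Y)\|_F^2+v^2\,\mathbb E\|\Delta f(Y)\|^2 .$$
The first term is $\|h(z)\|^2$. ∎

The next theorem shows that Euler's constant does not come from large dimension or worst-case inputs. At high precision, it also extends the variance guarantee to all Lipschitz gradient maps.

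**Theorem 6 (Every Dimension and Feature Distribution).** *Fix $d\ge1$. Let the $z_j$ be independent with a bounded density $\pi$ on $\mathcal B$, of differential entropy $\mathrm{Ent}(\pi)$ bits. Put*
$$B(v)=\mathrm{Ent}(\pi)-\frac d2\log_2(2\uppi ev)+\frac{\gamma d}{2\ln2},$$
*where $\uppi=3.14\ldots$*

*(a) Suppose that every $e_\xi(z_j)$ can be estimated from $(M,U)$, without bias given $z_j$ and with mean squared error at most $v\|\xi\|^2$. Then $\mathbb E|M|/n\ge B(v)-0.4$.*

*(b) Run RP with reference law $\pi*\mathcal N(0,\tau I)$ for each map and one index for the whole batch. It satisfies the hypothesis of (a), and $\mathbb E|M|/n\le B(v)+o(1)$ as $n\to\infty$ and then $v\to0$. For every compactly supported Lipschitz map $h$, the estimate $\hat h$ is unbiased and*
$$\lim_{v\to0}v^{-1}\,\mathbb E\|\hat h-h(z)\|^2=\mathbb E\|\nabla h(z)\|_F^2 .$$

*Proof.* See Appendix B. ∎

Compact support is no restriction, because the server can multiply $h$ by a cutoff equal to one on $\mathcal B$.

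### 4.3 Convergence Analysis

Let $F(\theta^c,\theta^s)=\mathbb E\,\ell(\theta^s;f^c(\theta^c;x),y)$, where $f^c$ is the client model. For each sample, the server applies Algorithm 2 to $h=[\nabla_z\ell,\nabla_{\theta^s}\ell]$ and returns the first block. The client backpropagates that block through its exact Jacobian. Both sides then take a step of size $\eta$ along the negative batch average.

**Assumption 1 (Smoothness).** $F$ is $L$-smooth and $F(\theta_1)-\inf F\le\delta_0$.

**Assumption 2 (Sampling Noise).** The uncompressed mini-batch gradient is unbiased, with variance at most $\sigma^2/n$.

**Assumption 3 (Cut Layer).** Feature maps lie in $\mathcal B$, and client Jacobians have operator norm at most $J$. Every gradient map satisfies case (a) or (b) of Theorem 5, with constants $H$ and $H_2$. In case (a), set $H_2=0$.

**Theorem 7 (Convergence in SL).** *Under Assumptions 1–3, let*
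$$\bar\sigma^2=\frac{\sigma^2+\max(1,J^2)(vH^2+v^2H_2^2)}n,\qquad \eta=\min\Big\{\frac1L,\sqrt{\frac{2\delta_0}{L\bar\sigma^2T}}\Big\}.$$
*RP uploads at most $R^*(v)+o(1)$ expected bits per activation as $d\to\infty$, independently of $T$, and*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2L\delta_0}T+2\sqrt{\frac{2L\delta_0\bar\sigma^2}T}.$$

*Proof.* Given the batch, the compression errors are independent and centered. By Theorem 5, the update direction is unbiased with variance at most $\bar\sigma^2$. As in [22], smoothness and $\eta\le1/L$ give
$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\eta2\mathbb E\|\nabla F(\theta_t)\|^2+\frac{L\eta^2\bar\sigma^2}2 .$$
Sum over $t$ and substitute $\eta$. ∎

**Remark 2.** The bound in [1, Theorem 3] needs either an additive error floor or a sign condition on the gradient error. Theorem 7 needs neither, at the price of more smoothness at the cut layer.

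### 4.4 Time Complexity

The exact channel simulation in Algorithm 1 is not computationally efficient. A layered dithered quantizer [23, 24] produces the same law of $(\tau,Y)$ with $O(d)$ arithmetic operations.

For each coordinate $k$, use the shared step size $\delta_k=2\sqrt\tau\chi_k$, where $\chi_k$ is the norm of an independent standard Gaussian in $\mathbb R^3$. Given $\delta_k$, subtractive dithering makes the error uniform on $[-\delta_k/2,\delta_k/2]$. Averaged over $\chi_k$, the error is $\mathcal N(0,\tau)$. A Golomb code for the quantizer index uses at most $\log_2(1+1/\delta_k)+|z^{(k)}|+O(1)$ bits, where $z^{(k)}$ is the coordinate being sent. The rate is therefore $R^*(v)+O(1)$, with a universal constant.

On the server, draw $Y'=Y+\sqrt\tau G'$ and a Gaussian direction $G''$. In the setting of Theorem 5(b), the quantity $h(Y')-v\,\partial_{G''}^2h(Y')$ has conditional mean $\hat h$. Averaging $N$ such draws preserves unbiasedness and adds variance $O(1/N)$, with no further communication.

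## 5 Conclusion

For large batches of much higher-dimensional feature maps, the limits of compression are described by a single distribution of Gaussian noise variances. The exponential distribution is optimal for Barron-type gradients, and it removes the gradient bias identified in [1].

The converse covers one upload by an encoder that does not know the server's function. It does not cover interactive correction of that upload, or batches with $n\gtrsim d$. We have not determined the exact worst-case rate under a Hessian bound alone, and we have not evaluated RP experimentally.

## Appendix A. Proof of the Converse in Theorem 1

We give the server a negligible amount of extra information, which makes its posterior correlations small. A random projection then behaves like the input of a Gaussian channel. We use this fact twice: across the coordinates of one feature map, and across the samples of the batch.

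In both appendices, information is measured in nats. Write $\mathrm{mmse}(a\mid W)=\mathbb E|a-\mathbb E[a\mid W]|^2$. Covariances of complex vectors are Hermitian. For $A>0$, put $\tau_A=A\tau/(A+\tau)$, with $\tau_A=A$ when $\tau=\infty$.

**Lemma 8 (Pinning).** *Let $W_0$ be any side information, and let $k$ be uniform on $\{0,\dots,K-1\}$. The variable $k$, and the indices and noises below, are independent of everything else.*

*(a) Let $a\in\mathbb C^n$ have entries of modulus one, where $a_j$ is a function of $(W_0,\zeta_j)$. Let $\Pi$ list $k$ uniformly random indices $j$, drawn with replacement, together with their $\zeta_j$. Then*
$$\mathbb E\|\mathrm{Cov}(a\mid W_0,\Pi)\|_F^2\le n^2/K .$$

*(b) Let $a\in\mathbb R^m$ satisfy $\|a\|^2=m$. Let $\Gamma$ list $k$ observations $a/\sqrt m+G_l$ with independent standard Gaussian noises. Then*
$$\mathbb E\|\mathrm{Cov}(a\mid W_0,\Gamma)\|_F^2\le2m^2/K,\qquad I(a;\Gamma\mid W_0)\le K/2 .$$

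*Proof.* Let $C$ be the conditional covariance after some number of observations. One more observation reduces the expected trace at least as much as linear regression on that observation does.

In (a), regression on $a_j$ reduces the trace by $\sum_i|C_{ij}|^2/C_{jj}$, read as zero if $C_{jj}=0$. Since $C_{jj}\le1$, the average reduction is at least $\|C\|_F^2/n$. In (b), the reduction is $\operatorname{tr}[C^2(mI+C)^{-1}]\ge\|C\|_F^2/(2m)$, because $\operatorname{tr}C\le m$.

The total reduction over $K$ steps is at most $n$ in (a) and $m$ in (b). Averaging over $k$ gives the covariance bounds. Each observation in (b) carries at most $1/2$ nat. ∎

**Lemma 9 (Gaussian Comparison).** *Consider a sequence of triples $(a,W,\omega)$, where the vectors $a,\omega$ have length $N\to\infty$ and $\omega$ is independent of $(a,W)$. Assume one of two settings:*

- *Real: $a\in\mathbb R^N$, $\|a\|^2=N$, the $\omega_j$ are independent standard Gaussians, and $f(x)=e^{\mathrm itx}$.*
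- *Complex: $a\in\mathbb C^N$, $|a_j|=1$, the $\omega_j$ are independent and uniform on the unit circle, and $f(x)=x$.*

*Put $X=N^{-1/2}\sum_j\omega_ja_j$ and $C=\mathrm{Cov}(a\mid W)$. Suppose that $\mathbb E\|C\|_F^2=o(N^2)$, and that $s=\operatorname{tr}C/N$ converges in law to $\tau/(1+\tau)$, where $\tau\in[0,\infty]$.*

*Let $g_A$ be the density of the centered Gaussian of variance $A$ with respect to that of variance one, both real or both circular complex. Then, for all estimators $\hat f(W,\omega)$ and all events $\mathcal E$ with $\mathbb P(\mathcal E)\to1$,*
$$\sup_g\ \liminf\ \mathbb E\big[\mathbf 1_{\mathcal E}\,g(X)\,|\hat f-f(X)|^2\big]\ \ge\ \begin{cases}1-\mathbb Ee^{-t^2\tau_A}&\text{(real)},\\ \mathbb E\tau_A&\text{(complex)}.\end{cases}$$
*The supremum is over continuous, compactly supported $g$ with $0\le g\le g_A$.*

*Proof.* Let $b=\mathbb E[a\mid W]$, so that $\|b\|^2=N(1-s)$. Let $a^1,a^2$ be conditionally independent copies of $a$ given $W$, independent of $\omega$. Then
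$$\mathbb E|\langle a^1-b,a^2-b\rangle|^2=\mathbb E\|C\|_F^2=o(N^2),\qquad \mathbb E|\langle a^1-b,b\rangle|^2\le N\,\mathbb E\|C\|_F=o(N^2).$$
Also $\|a^1-b\|^2=Ns-2\operatorname{Re}\langle a^1-b,b\rangle$. Hence the Gram matrix of $(b,a^1-b,a^2-b)/\sqrt N$ differs from $\operatorname{diag}(1-s,s,s)$ by a term that tends to zero in probability.

Given these three vectors, their projections along $\omega$ are jointly Gaussian in the real setting. In the complex setting they are asymptotically circular Gaussian by Lindeberg's theorem, since all entries are bounded by two. Let $\mu,X^1,X^2$ be the projections of $b,a^1,a^2$, normalized as $X$ is. With $s_\infty=\tau/(1+\tau)$ and independent standard Gaussians $G_0,G_1,G_2$,
$$(s,\ \mu,\ X^1-\mu,\ X^2-\mu)\ \Rightarrow\ \big(s_\infty,\ \sqrt{1-s_\infty}\,G_0,\ \sqrt{s_\infty}\,G_1,\ \sqrt{s_\infty}\,G_2\big).$$
For bounded continuous $\varphi$, put $\bar\varphi(s,\mu)=\mathbb E_{G_1}\varphi(\mu+\sqrt s\,G_1)$. The convergence above gives
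$$\mathbb E\big|\mathbb E[\varphi(X)\mid W,\omega]-\bar\varphi(s,\mu)\big|^2=\mathbb E\Big[(\varphi(X^1)-\bar\varphi)\,\overline{(\varphi(X^2)-\bar\varphi)}\Big]\to0 . \tag{6}$$

Fix $g$, and let $c$ be the maximum of $|f|$ on its support. Projecting $\hat f$ onto the disc of radius $c$ does not increase the weighted loss, and makes it bounded. We may then drop $\mathbf 1_{\mathcal E}$ at a cost of $o(1)$. The minimum of the weighted loss over all estimators is
$$\mathbb E[g|f|^2]-\mathbb E\frac{|\alpha|^2}\beta,\qquad \alpha=\mathbb E[gf\mid W,\omega],\quad\beta=\mathbb E[g\mid W,\omega]. \tag{7}$$
The function $|\alpha|^2/\beta$, set to zero at the origin, is Lipschitz on the cone $|\alpha|\le c\beta$. By (6), the quantity (7) converges to the same expression in the limit model.

In that model, $X$ is a standard Gaussian independent of $\tau$. Observing $(s_\infty,\mu)$ is equivalent to observing $\tau$ and $X+\sqrt\tau G$, with no observation of $X$ when $\tau=\infty$. Let $g\uparrow g_A$. By dominated convergence, (7) tends to the Bayes risk when $X$ has prior variance $A$. The posterior is then Gaussian with variance $\tau_A$, which gives both formulas. ∎

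**The hard instance.** Suppose $(R,D,V)$ is achievable, and fix $A>1$. Put
$$\rho=\lceil\sqrt{nd}\,\rceil,\qquad m=d-\rho,\qquad K=\lceil\sqrt n\,\rceil,\qquad \epsilon^2=\sqrt{n/m}.$$
Then $m/d\to1$, $n/\rho\to0$ and $\epsilon\to0$.

Let $\zeta_1,\dots,\zeta_n$ be independent, with the uniform law $\nu$ on the sphere of radius $\sqrt m$ in $\mathbb R^m$. The client receives
$$z_j=[\zeta_j,\ \sqrt\rho\,\mathbf e_j]\in\mathcal B,$$
where $\mathbf e_j$ is the $j$-th basis vector of $\mathbb R^\rho$.

Independently, draw $u_0,u_1\sim\mathcal N(0,I_m/m)$ and $w_1,\dots,w_n\sim\mathcal N(0,A-1)$. Let $\phi\in\mathbb R^\rho$ have independent uniform entries in $[0,2\pi)$ in its first $n$ positions, and zeros elsewhere. For $0<t'<t$, the server's frequency is
$$\xi=[t'u,\ \phi/\sqrt\rho\,],\qquad u=u_0+\epsilon u_1+\frac1m\sum_{j}w_j\zeta_j .$$
Since $\mathbb E\|u-u_0\|^2\le\epsilon^2+An/m\to0$, the event $\mathcal E=\{\|\xi\|\le t\}$ has probability tending to one. Moreover,
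$$S(e_\xi)=\sum_je^{\mathrm i\phi_j}a_j,\qquad a_j=e^{\mathrm it'u\cdot\zeta_j}.$$
Thus a single server function gives the samples independent phases. It also spreads each $u\cdot\zeta_j$ to variance about $A$, without changing what the client sees.

**Step 1: the law of $\tau$.** Draw $\Pi$ as in Lemma 8(a). Let $\iota$ be uniform among the indices that $\Pi$ does not reveal. Define
$$r=\epsilon u_1+\frac1m\sum_{j\ne\iota}w_j\zeta_j,\qquad W_1=(M,U,\Pi,\iota,r),\qquad W_2=(W_1,\Gamma),$$
where $\Gamma$ comes from Lemma 8(b) applied to $\zeta_\iota$. The chain rule gives
$$I(\zeta_\iota;W_2)\le\frac{ndR_d\ln2}{n-K}+\frac{An}{2\epsilon^2}+\frac K2\le(R\ln2+o(1))\,m. \tag{8}$$
The three terms arise as follows.

- Given $(U,\Pi)$, at least $n-K$ of the $\zeta_j$ remain independent and uniform. Their conditional mutual informations with $M$ sum to at most the entropy of $M$ given $U$. By Kraft's inequality, this is at most $ndR_d\ln2$.
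- The vector $r$ is a signal of mean energy at most $An/m$, plus independent Gaussian noise of variance $\epsilon^2/m$ per coordinate.
- The last term is the bound on $\Gamma$ in Lemma 8(b).

Put $s=\operatorname{tr}\mathrm{Cov}(\zeta_\iota\mid W_2)/m$. Pass to a subsequence along which $s$ converges in law to some $\tau/(1+\tau)$. This law may depend on $A$, but not on $t$ or $t'$.

Any law $P$ on the sphere with total variance $ms$ satisfies
$$\mathrm{KL}(P\|\nu)\ge-m\ln\big(\sqrt s+\sqrt{2/m}\big). \tag{9}$$
Indeed, multiply the point by an independent factor $\|G\|/\sqrt m$, with $G\sim\mathcal N(0,I_m)$. This preserves the divergence and the mean squared norm, and turns $\nu$ into $\mathcal N(0,I_m)$. Since $\mathbb E(\|G\|-\sqrt m)^2\le2$, the new total variance is at most $(\sqrt{ms}+\sqrt2)^2$. The Gaussian maximum-entropy bound gives (9).

Apply (9) to the posterior given $W_2$. By (8) and Fatou's lemma, $\tau$ satisfies the rate constraint in (1). It satisfies the reconstruction constraint because
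$$\mathbb Es\le\frac1m\mathbb E\|\hat z_\iota-z_\iota\|^2\le\frac{nd}{(n-K)m}D_d .$$

**Step 2: a lower bound on the posterior variance.** Put $W=(M,U,u,\Pi)$ and $s'=\operatorname{tr}\mathrm{Cov}(a\mid W)/n$. Let
$$u'=u-r=u_0+w_\iota\zeta_\iota/m,\qquad X=u'\cdot\zeta_\iota .$$
The pair $(u_0,w_\iota)$ is independent of $(\zeta_\iota,W_2)$. Given $(\zeta_\iota,W_2)$, the vector $\omega=\sqrt m\,u'$ is therefore centered Gaussian with covariance $I+(A-1)\zeta_\iota\zeta_\iota^\top/m$. Its density with respect to $\mathcal N(0,I)$ is exactly $g_A(X)$.

Consequently, the risk of any estimator based on $(W_2,u')$ equals its $g_A$-weighted risk when $\omega$ is an independent standard Gaussian. Lemma 8(b) and the real setting of Lemma 9 give
$$\liminf\ \mathrm{mmse}(e^{\mathrm it'X}\mid W_2,u')\ge1-\mathbb Ee^{-t'^2\tau_A}.$$
The vector $\zeta_\iota$ has identity covariance and is independent of $r$. Hence
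$$\mathbb E|a_\iota-e^{\mathrm it'X}|^2\le t'^2\,\mathbb E(r\cdot\zeta_\iota)^2=t'^2\,\mathbb E\|r\|^2\to0 .$$
Finally, $(W,\iota)$ is a function of $(W_2,u')$, and $\mathbb Es'\ge(1-K/n)\,\mathrm{mmse}(a_\iota\mid W,\iota)$. Together these give
$$\liminf\mathbb Es'\ge1-\mathbb Ee^{-t'^2\tau_A}. \tag{10}$$

**Step 3: an upper bound on the posterior variance.** We may assume $V(t)<\infty$. Pass to a further subsequence along which $s'$ converges in law to some $\tau'/(1+\tau')$. Apply the complex setting of Lemma 9 to $(a,W)$, now with
$$\omega_j=e^{\mathrm i\phi_j},\qquad X=S(e_\xi)/\sqrt n,\qquad\hat f=\hat S(e_\xi)/\sqrt n .$$
The covariance hypothesis follows from Lemma 8(a) with $W_0=(M,U,u)$. The phases are independent of $(a,W)$, and $\hat f$ is a function of $(W,\omega)$.

Both $X$ and $\mathcal E$ are determined by the inputs $(z_1,\dots,z_n,\xi)$, which are independent of $U$. Conditioning on the inputs gives
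$$\mathbb E\big[\mathbf 1_{\mathcal E}\,g(X)\,|\hat f-X|^2\big]\le V_d(t)\,\mathbb Eg(X).$$
Here $X$ is a normalized sum of independent uniform phases. For any $A'>0$ and any admissible $g\le g_{A'}$, the central limit theorem gives $\lim\mathbb Eg(X)\le1$. Lemma 9 yields $V(t)\ge\mathbb E\tau'_{A'}$, and letting $A'\to\infty$ gives $V(t)\ge\mathbb E\tau'$. By Jensen's inequality,
$$\lim\mathbb Es'=\mathbb E\frac{\tau'}{1+\tau'}\le\frac{V(t)}{1+V(t)}. \tag{11}$$

**Step 4: removing $A$.** Combine (10) and (11), and let $t'\uparrow t$. The law from Step 1 satisfies
$$\mathbb Ee^{-t^2\tau_A}\ge\frac1{1+V(t)}\qquad\text{for every }t>0 .$$
Let $A\to\infty$ along a sequence for which these laws converge weakly on the compact space $[0,\infty]$. By Dini's theorem, $e^{-t^2\tau_A}\to e^{-t^2\tau}$ uniformly in $\tau$. The rate functional is lower semicontinuous and the reconstruction functional is continuous. The limit law therefore satisfies all of (1). It has no mass at zero because $R<\infty$. This proves the converse.

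**Step 5: separate fixed-length codes.** Assume case 1 of Theorem 2. Given $(U,\iota)$, the other messages, $\Pi$ and $r$ are jointly independent of $\zeta_\iota$. The posterior $P_1$ of $\zeta_\iota$ given $W_1$ is thus uniform on one cell of a partition of the sphere into at most $2^{Rd}$ cells. With probability at least $1-1/K$, this cell has measure at least $2^{-Rd}/K$.

The posterior $P_2$ given $W_2$ satisfies
$$\mathrm{KL}(P_2\|\nu)=-\ln\nu(\text{cell})+\mathrm{KL}(P_2\|P_1).$$
The last term has mean at most $K/2=o(m)$. By (9), the limit of $s$ is at least $4^{-R}$ almost surely. Equivalently, $\tau\ge1/(4^R-1)$. This condition is preserved by the weak limit in Step 4. ∎

## Appendix B. Proof of Theorem 6

We use the sharp logarithmic Hardy–Littlewood–Sobolev inequality [25, 26]. If $x,x'$ are independent with a bounded, compactly supported density $q$ on $\mathbb R^d$, then
$$\mathrm{Ent}(q)\le\frac d2\,\mathbb E\ln\|x-x'\|^2+\frac d2\big(\ln\uppi+\psi(d)-\psi(d/2)\big)+\ln\frac{\Gamma(d/2)}{\Gamma(d)}, \tag{12}$$
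where $\Gamma$ and $\psi$ are the gamma and digamma functions.

**(a)** Put $z=z_j$ and $W=(M,U)$. Let $z'$ be a conditionally independent copy of $z$ given $W$. Unbiasedness and Cauchy–Schwarz give
$$1=\big|\mathbb E[\hat e_\xi\,\overline{e_\xi(z)}]\big|^2\le(1+v\|\xi\|^2)\,\mathbb E\big|\mathbb E[e_\xi(z)\mid W]\big|^2 .$$
Hence, with $\tau$ exponential of mean $v$,
$$\mathbb Ee_\xi(z-z')\ge(1+v\|\xi\|^2)^{-1}=\mathbb Ee_\xi(\sqrt{2\tau}\,G).$$
Averaging over $\xi\sim\mathcal N(0,2\lambda I)$ gives $\mathbb Ee^{-\lambda\|z-z'\|^2}\ge\mathbb Ee^{-2\lambda\tau\|G\|^2}$ for all $\lambda>0$. Since $\ln x=\int_0^\infty(e^{-\lambda}-e^{-\lambda x})\,d\lambda/\lambda$, it follows that
$$\mathbb E\ln\|z-z'\|^2\le\mathbb E\ln(2\tau\|G\|^2)=\ln(4v)-\gamma+\psi(d/2).$$

The message is discrete, so almost every posterior density is bounded and (12) applies to it. Averaging over $W$,
$$\mathrm{Ent}(z\mid W)\le\frac d2\big(\ln(4\uppi v)-\gamma+\psi(d)\big)+\ln\frac{\Gamma(d/2)}{\Gamma(d)} .$$
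Stirling's bounds and $\psi(d)\le\ln d-1/(2d)$ show that this is at most
$$\frac d2\big(\ln(2\uppi ev)-\gamma\big)+\frac{\ln2}2-\frac14+\frac1{6d}.$$
The last three terms sum to less than $0.27$ nats, which is less than $0.4$ bits. Independence and Kraft's inequality give $\sum_jI(z_j;W)\le\mathbb E|M|\ln2$, which proves (a).

**(b)** The hypothesis of (a) holds by (4). The mean divergence per feature map is
$$\mathbb E\,\mathrm{Ent}\big(\pi*\mathcal N(0,\tau I)\big)-\frac d2\big(\ln(2\uppi ev)-\gamma\big).$$
Entropy is upper semicontinuous under weak convergence with converging second moments. The entropy in the first term is also at most $\frac d2\ln(2\uppi e(1+\tau))$. By Fatou's lemma, the first term is at most $\mathrm{Ent}(\pi)+o(1)$ as $v\to0$. With one index per batch, the overhead in (3) is $O(\log n/n)$ per feature map. This proves the length bound.

Let $h$ be Lipschitz with compact support. Then $\|\Delta P_\tau h\|=O(\tau^{-1/2})$, which is integrable at zero. The proof of unbiasedness in Theorem 5(b) therefore still applies.

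The Fourier multiplier of the decoder has mean square
$$(1+v\|\xi\|^2)^2\,\mathbb Ee^{-\tau\|\xi\|^2}=1+v\|\xi\|^2 .$$
By unbiasedness and Plancherel's theorem,
$$\int_{\mathbb R^d}\mathbb E\big[\|\hat h-h(z)\|^2\,\big|\,z\big]\,dz=v\int_{\mathbb R^d}\|\nabla h\|_F^2\,dz,$$
where $Y\sim\mathcal N(z,\tau I)$ is now defined for all $z\in\mathbb R^d$.

For $z\sim\pi$, define the seminorms
$$N_v(h)=\big(v^{-1}\mathbb E\|\hat h-h(z)\|^2\big)^{1/2},\qquad N_0(h)=\big(\mathbb E\|\nabla h(z)\|_F^2\big)^{1/2}.$$
All of them are bounded by $\|\pi\|_\infty^{1/2}\|\nabla h\|_{L^2}$. For smooth, compactly supported $h$, identity (5) gives $N_v(h)\to N_0(h)$ as $v\to0$. The gradients of the mollifications of a compactly supported Lipschitz map converge in $L^2$, so the uniform bound extends the limit to all such maps. ∎
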